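# SMOOTHING CRITERIA AS MAXIMUM LIKELIHOOD: A PROOF BY POLAR COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For splinelike smoothers with known error variance, Efron (2001) placed $C_p$ and generalized maximum likelihood in a class of selection criteria indexed by $p\ge1$, and showed that each member is maximum likelihood in an exponential family of its own. The substantial step is the existence of these families, which he obtained from the theory of positive stable laws. This paper proves existence by calculus alone. One integral over a half-plane is computed twice, first in polar coordinates and then along horizontal lines. The argument treats all $p\ge1$ together and yields the densities directly, without Bernstein's theorem, Poisson processes or transform inversion. For $p=2$ taken alone a classical substitution is at least as short; the simplification concerns the whole class.

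*Key words and phrases.* $C_p$, GML, curved exponential family, positive stable law, smoothing parameter.

## 1. Introduction.

A smoother cannot be used until someone decides how much it should smooth. Two familiar rules let the data decide. The $C_p$ rule [Mallows (1973)] minimizes an estimate of prediction error. Generalized maximum likelihood, or GML [Wecker and Ansley (1983), Wahba (1985)], maximizes a normal marginal likelihood.

Efron (2001) found that the two rules are of the same kind. For splinelike smoothers with known error variance, they are the cases $p=2$ and $p=1$ of a class of criteria, each of which is maximum likelihood in a one-parameter curved exponential family. We prove this result in full: his Theorem 1, together with the existence, uniqueness, moments and limiting case of the families in his Section 4 and Remarks A and C.

Once the families are granted, recognizing $C_p$ takes one line of algebra. The work lies in showing that they exist. For $p>1$, a nonnegative function must be found whose Laplace transform is $\exp(-Ks^{\alpha})$, where $K>0$ and $\alpha=(p-1)/p$. Efron cites Feller's theorem on positive stable laws at this point.

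Figure 1 shows the idea used here instead. We put a positive weight $M$ on the upper half-plane. The same weight turns out to be the Jacobian of two changes of variable. The first, along rays from the parameter value $s$, shows that a certain integral equals 1. The second, along horizontal lines, shows that this integral is the total mass of the required density.

```
                       ζ = u + iv
   - - - - - - - - - - - -•- - - - - - - -   horizontally:   dW = −M du
                        /
                    r /                      along the ray:  dD = M r dr
                    /
                  /  θ
   ------0------s-------------------------
```

FIG. 1. *Two ways to sweep out the half-plane. Moving the parameter $s$ moves the center of the rays but does not affect the horizontal lines. The functions $W$, $M$ and $D$ are defined in Section 3.*

The families themselves are well known; see Tweedie (1984), Hougaard (1986) and Jørgensen (1987). Yilmaz and Cemgil (2012) describe the associated loss functions. There are three customary routes to existence:

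- Feller (1971, Sections XIII.4 and XIII.6) verifies complete monotonicity and applies Bernstein's theorem.
- Lévy's construction uses a limit of compound Poisson laws, or a sum over a Poisson process; see Pitman and Pitman (2016).
- Ibragimov and Chernin (1959), Kanter (1975) and Zolotarev (1986) write the density as an inversion integral and deform the contour until the integrand is positive.

The first two routes produce a distribution, and a further argument is needed to show that it has a density. The third is closest to ours, and our formula for the density is theirs in different coordinates (Remark B). The contribution here is a direct verification of that formula, for which I know no earlier source. It uses the fundamental theorem of calculus and changes of variable in a positive double integral. Not even the gamma or normal integral is needed.

Section 2 defines the criteria, Section 3 constructs the density, and Section 4 deduces the theorem. Section 5 contains remarks, including the classical shortcut for $p=2$, and a summary.

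## 2. The smoothers and their criteria.

A splinelike smoother estimates the mean of $\mathbf y\in\mathbb R^n$ by $A_\lambda\mathbf y$, where

$$
A_\lambda=U\operatorname{diag}(a_{\lambda j})\,U',\qquad a_{\lambda j}=\frac1{1+\lambda k_j}. \tag{2.1}
$$

The orthogonal matrix $U$ and the constants $k_j\ge0$, not all zero, are free of $\lambda$. The error variance $\sigma^2$ is taken as known. Following Efron, put

$$
\mathbf z=U'\mathbf y/\sigma,\qquad w_j=z_j^2,\qquad b_{\lambda j}=1-a_{\lambda j}. \tag{2.2}
$$

A coordinate with $k_j=0$ has $b_{\lambda j}=0$ for every $\lambda$ and plays no part in selection. Sums and products over $j$ will include only the coordinates with $k_j>0$.

Fix $p\ge1$, let $\alpha=(p-1)/p$, and define

$$
\phi(s)=\begin{cases}s^\alpha/\alpha,&p>1,\\ \log s,&p=1,\end{cases}
\qquad\text{so that}\qquad \phi'(s)=s^{-1/p}. \tag{2.3}
$$

The $p$th criterion chooses $\lambda$ to minimize

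$$
Q_\lambda^{(p)}(\mathbf w)=\sum_j\big[b_{\lambda j}^p\,w_j-\phi(b_{\lambda j}^p)\big]. \tag{2.4}
$$

Here $\lambda$ ranges over $[0,\infty]$ if $p>1$ and over $(0,\infty]$ if $p=1$, with $\lambda=\infty$ understood as a limit.

For $p=1$ the summand is $b_{\lambda j}w_j-\log b_{\lambda j}$. Up to a constant, $Q^{(1)}_\lambda$ is then minus twice the log likelihood of independent $z_j\sim N(0,1/b_{\lambda j})$, so its minimizer is the GML estimate. For $p=2$, the orthogonality of $U$ gives the $C_p$ statistic:

$$
\|\mathbf y-A_\lambda\mathbf y\|^2+2\sigma^2\operatorname{tr}A_\lambda
=\sigma^2\sum_j(b_{\lambda j}^2w_j-2b_{\lambda j})+2n\sigma^2
=\sigma^2\big[Q_\lambda^{(2)}(\mathbf w)+2n\big]. \tag{2.5}
$$

It remains to show that $\exp(-cQ^{(p)}_\lambda)$ is a likelihood, where $c>0$ is Efron's constant $c_o$. This requires a *carrier density* that normalizes it for all $\lambda$ at once.

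## 3. The carrier density.

**LEMMA.** *For each $p\ge1$ and $c>0$ there is a measurable function $d_o:[0,\infty)\to(0,\infty)$ such that*

$$
\int_0^\infty e^{-c[sw-\phi(s)]}\,d_o(w)\,dw=1 \tag{3.1}
$$

*for every $s>0$, and also for $s=0$ if $p>1$.*

**PROOF.** Extend $\phi$ to the half-plane $\zeta=u+iv$, $v>0$, by the principal branch. Since $1$ and $\zeta$ are linearly independent over the reals, there are unique real functions $W$ and $H$ of $\zeta$ with

$$
\phi(\zeta)=W\zeta+H. \tag{3.2}
$$

Because $0<\arg\zeta<\pi$, we have

$$
W=\frac{\operatorname{Im}\phi(\zeta)}{v}>0
\qquad\text{and}\qquad
M\equiv-\frac{\partial W}{\partial u}=-\frac{\operatorname{Im}\phi'(\zeta)}{v}>0. \tag{3.3}
$$

None of $W$, $H$, $M$ involves $s$. Now fix $s$ and consider the real function

$$
D=sW+H-\phi(s)=\phi(\zeta)-\phi(s)-W\cdot(\zeta-s). \tag{3.4}
$$

We compute in two ways the integral

$$
I=\frac c\pi\iint_{v>0}e^{-cD}M\,du\,dv .
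$$

*Along rays.* Write $\zeta=s+re^{i\theta}$ with $0<\theta<\pi$. Multiplying (3.4) by $e^{-i\theta}$ gives

$$
De^{-i\theta}=\int_0^r\phi'(s+te^{i\theta})\,dt-Wr .
$$

(The integral also converges when $s=0$ and $p>1$.) Take imaginary parts, which removes $Wr$, and divide by $-\sin\theta$. By (3.3),

$$
D=\int_0^r M(s+te^{i\theta})\,t\,dt. \tag{3.5}
$$

The integrand is positive, and as $t\to\infty$ it is asymptotic to $t^{-1/p}\sin(\theta/p)/\sin\theta$. Since $p\ge1$, the function $D$ increases from $0$ to $\infty$ on every ray. Also $M\,du\,dv=Mr\,dr\,d\theta=dD\,d\theta$, so

$$
I=\frac1\pi\int_0^\pi\!\!\int_0^\infty ce^{-cD}\,dD\,d\theta=1. \tag{3.6}
$$

*Along horizontal lines.* Since $\partial W/\partial u=-M<0$, the map $(u,v)\mapsto(W,v)$ carries the half-plane one-to-one onto an open subset $\Omega$ of the positive quadrant, with $M\,du\,dv=dw\,dv$. Regard $H$ as a function on $\Omega$ and define

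$$
d_o(w)=\frac c\pi\int_{\{v:\,(w,v)\in\Omega\}}e^{-cH}\,dv, \tag{3.7}
$$

which does not involve $s$. As $D=[sw-\phi(s)]+H$, integrating over $v$ first shows that $I$ is the left side of (3.1). With (3.6), this proves (3.1).

Finally, $W(iv)$ is a positive multiple of $v^{-1/p}$ and so takes every positive value. The open set in (3.7) is therefore nonempty, and $d_o(w)>0$, for every $w>0$. By (3.1), $d_o$ is finite almost everywhere. Redefine it to be 1 on the exceptional null set and at $w=0$. □

## 4. Maximum likelihood.

With $d_o$ from the lemma, define

$$
d_b(w)=e^{-c[b^pw-\phi(b^p)]}\,d_o(w)
\qquad\text{and}\qquad
\mathscr F^{(p)}:\quad d_\lambda(\mathbf w)=\prod_j d_{b_{\lambda j}}(w_j). \tag{4.1}
$$

**THEOREM.** *Let $p\ge1$ and $c>0$, and assume the setting of Section 2.*

(a) *$\mathscr F^{(p)}$ is a one-parameter family of probability densities of exponential form, with natural parameter $\eta_{\lambda j}=-cb_{\lambda j}^p$. It is curved unless all the positive $k_j$ are equal.*

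(b) *For every data vector, the maximizers of the likelihood in $\mathscr F^{(p)}$ are exactly the minimizers of $Q_\lambda^{(p)}$. In particular, maximum likelihood is $C_p$ when $p=2$ and GML when $p=1$.*

(c) *For $b>0$, the density $d_b$ has mean $1/b$ and variance $1/(cp\,b^{p+1})$. The family $\{d_b:b>0\}$ is the only exponential family on $[0,\infty)$ with sufficient statistic $w$, natural parameter $-cb^p$ and mean $1/b$.*

(d) *For fixed $b>0$ and $c$, the distribution $d_b$ converges weakly as $p\downarrow1$ to its $p=1$ version. When $c=1/2$ the limit is the GML distribution $\chi_1^2/b$.*

Parts (c) and (d) use the standard properties of a moment generating function that is finite near zero. It determines the distribution, and the derivatives of its logarithm give the cumulants. Pointwise convergence near zero to another such function implies weak convergence [Curtiss (1942)].

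**PROOF.** The lemma with $s=b^p$ says that each factor in (4.1) is a probability density. By (2.4),

$$
d_\lambda(\mathbf w)=e^{-cQ^{(p)}_\lambda(\mathbf w)}\prod_j d_o(w_j). \tag{4.2}
$$

The last product is positive, finite and free of $\lambda$. Together with the identification of GML and $C_p$ in Section 2, this gives (b).

The natural parameter in (a) can be read from (4.2). Its derivatives in $\lambda$ satisfy

$$
\frac{\dot\eta_{\lambda j}}{\dot\eta_{\lambda l}}
=\Big(\frac{k_j}{k_l}\Big)^p\Big(\frac{1+\lambda k_l}{1+\lambda k_j}\Big)^{p+1}.
$$

This ratio varies with $\lambda$ whenever $k_j\ne k_l$, so in that case the natural parameter does not move along a line.

For (c), let $s=b^p$ and apply (3.1) at $s+t/c$:

$$
\log E_b\,e^{-tw}=-c\,[\phi(s+t/c)-\phi(s)]=-c\int_s^{s+t/c}x^{-1/p}\,dx,\qquad t>-cs. \tag{4.3}
$$

The mean is therefore $\phi'(s)=1/b$, and the variance is $-\phi''(s)/c=1/(cp\,b^{p+1})$.

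Any family with the properties listed in (c) has the form $e^{-csw}\nu(dw)/L(s)$ for some measure $\nu$ and normalizer $L$. The condition on the mean says that $(\log L)'=-c\phi'$. Its log transform, $\log L(s+t/c)-\log L(s)$, thus equals (4.3), which proves uniqueness.

For (d), the right side of (4.3) is continuous in $p$. At $p=1$ and $c=1/2$ it equals $-\frac12\log(1+2t/b)$, the log transform of $\chi_1^2/b$. □

## 5. Remarks and summary.

**A.** *The $C_p$ family.* For $p=2$ write $\sqrt\zeta=\xi+i\omega$ with $\xi,\omega>0$. Then $v=2\xi\omega$, $W=1/\xi$ and $H=1/W+W^3v^2/4$, and $\Omega$ is the whole quadrant. Formula (3.7) becomes a normal integral and gives the inverse Gaussian density

$$
d_b(w)=\Big(\frac{c}{\pi w^3}\Big)^{1/2}e^{-c(bw-1)^2/w}, \tag{5.1}
$$

in agreement with Efron's (11.4).

A reader who wants only this case can check (5.1) directly. After the substitution $w=x^{-2}$, its total mass is $2\sqrt{c/\pi}\,J$, where

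$$
J=\int_0^\infty e^{-c(x-b/x)^2}dx .
$$

For $b>0$, replacing $x$ by $b/x$ and adding the two expressions for $J$ gives

$$
2J=\int_0^\infty e^{-c(x-b/x)^2}(1+b/x^2)\,dx=\int_{-\infty}^\infty e^{-ct^2}dt=\sqrt{\pi/c}.
$$

For $b=0$ the same value is immediate. This is the Cauchy–Schlömilch argument; see Baker (2008) and Amdeberhan et al. (2010). I claim no improvement on it for $p=2$. It depends on the closed form (5.1), which Section 3 does not need.

**B.** *Sources of the construction.* The curve $W(\zeta)=w$ is the set in the half-plane where $w\zeta-\phi(\zeta)$ is real. It is the steepest descent contour of the Ibragimov–Chernin and Zolotarev calculations, and (3.7) is the Laplace inversion integral written along it. That observation suggested (3.2), but the proof uses neither inversion nor contour deformation. Step (3.6) is modeled on the classical evaluation of the normal integral in polar coordinates, with the origin moved to $s$.

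**C.** *A representation of $d_b$.* The two computations of $I$ remain valid when a nonnegative function of $W$ is inserted in the integrand. This gives a way to generate $d_b$. Draw $\theta$ uniformly from $(0,\pi)$, and independently draw a standard exponential variable $E$. Let $\zeta$ be the unique point on the ray from $s=b^p$ at angle $\theta$ for which $cD=E$. Then $W(\zeta)$ has density $d_b$.

When $p>1$, $b=0$ and $c=\alpha$, the equation $cD=E$ reads $r^\alpha\sin((1-\alpha)\theta)=E\sin\theta$, so

$$
\alpha W=\frac{\sin\alpha\theta}{\sin\theta}\left[\frac{\sin((1-\alpha)\theta)}{E\sin\theta}\right]^{(1-\alpha)/\alpha}. \tag{5.2}
$$

By (3.1), this variable has Laplace transform $e^{-t^\alpha}$. We have recovered Kanter's (1975) representation of the positive stable law. For $b>0$ the recipe generally calls for solving a monotone equation numerically, and no computational advantage is claimed over the rejection method of Devroye (2009).

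**D.** *Extended criteria.* Kou and Efron (2002) enlarge the class by replacing $w_j$ with $|z_j|^{2/q}$ and $b_{\lambda j}$ with a positive multiple of $b_{\lambda j}^{1/q}$; see also Kou (2004). Since the lemma holds for every $s>0$, the factorization (4.2) applies to these criteria after the same replacements.

**Summary.** For splinelike smoothers with known $\sigma^2$:

1. Every criterion (2.4) with $p\ge1$, including GML and $C_p$, is maximum likelihood in the family $\mathscr F^{(p)}$.
2. The families exist because $M\,du\,dv$ equals both $dD\,d\theta$ and $dw\,dv$. The first form gives total mass 1, and the second gives a carrier density free of the parameter.
3. The means and variances needed for Efron's efficiency and curvature calculations follow by differentiating (4.3).
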